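\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\head}[1]{\smallbreak\noindent\textbf{#1}\ \ }
\newcommand{\pt}[1]{\smallbreak\noindent\textup{#1}\ \ }
\newcommand{\mean}[1]{\langle #1\rangle}
\newcommand{\ddt}{\tfrac{d}{dt}}
\newcommand{\dn}{\partial_\nu}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\s}{\mathsf{s}}
\newcommand{\f}{\mathsf{f}}

\title{Quasi-Stochastic Approximation in Two Timescales:\\ A Short Proof of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quasi-stochastic approximation (QSA) replaces the random noise of stochastic approximation by a deterministic probing signal. For two timescale QSA with a vanishing slow gain $a_t$ and a constant fast gain $\beta$, the main theorem of Lauand and Meyn (2024) states that the slow variable converges at rate $O(a_t)$ to a limit with bias $O(\beta)$, and that the fast variable has asymptotic error $O(\beta)$. This paper gives a short, self-contained proof. One steady state is constructed by contraction, and every trajectory is compared with it through one differential inequality. Lyapunov exponents, parameter dependent invariant measures and single timescale QSA theory are not needed. The original proof takes solvability of Poisson's equation for granted. The two instances needed here are shown to be necessary for the theorem, and are verified for smooth vector fields. The $O(\beta^2)$ bounds for the filtered algorithm follow from the same construction.
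\end{abstract}

\tableofcontents

\section{Introduction}

Since the work of Robbins and Monro \cite{RM51}, stochastic approximation (SA) has been the standard way to find a root of a function that is observed only through noise. In optimization and reinforcement learning the noise is often injected by the user, who may as well use sinusoids. The result is quasi-stochastic approximation (QSA), whose error can be as small as the gain, where for SA it is typically the square root of the gain \cite{CSRL,LM22a}.

Lauand and Meyn \cite{LM24} extended this theory to the two timescale algorithm
\begin{equation}
\ddt\Theta_t=a_t\,g(\Theta_t,\Lambda_t,\xi_t),\qquad
\ddt\Lambda_t=\beta\,h(\Theta_t,\Lambda_t,\xi_t),
\label{e:QSA}
\end{equation}
in which $\xi$ is the probing signal, $a_t$ vanishes, and $\beta>0$ is fixed. The target is the common root $(\theta^*;\lambda^*(\theta^*))$ of the time averages $\bar g$ and $\bar h$. Their main theorem \cite[Thm.~2.2]{LM24} asserts that for small $\beta$ there is a vector $\theta^\beta$ such that
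\begin{equation}
\|\theta^\beta-\theta^*\|=O(\beta),\qquad
\|\Theta_t-\theta^\beta\|=O(a_t),\qquad
\limsup_{t\to\infty}\|\Lambda_t-\lambda^*(\theta^*)\|=O(\beta).
\label{e:goal}
\end{equation}

Their proof treats $\Lambda$ as noise that depends on $\Theta$. For every frozen $\theta$ it requires a negative Lyapunov exponent, an invariant measure obtained by coupling from the past, and a solution to Poisson's equation on an enlarged state space. That solution is differentiated in $\theta$, and the rate is obtained by appeal to an extension of two theorems in \cite{CSRL}. The $O(\beta)$ bounds come from a separate chain of lemmas.

The approach taken here is to solve directly for the limiting behavior of \eqref{e:QSA}, and then linearize.

\head{Contributions}

\pt{(i)} The bounds \eqref{e:goal} are proved in Thm.~\ref{t:conv}. The argument consists of three propositions, based respectively on the contraction mapping theorem, the Arzel\`a--Ascoli theorem, and the Lyapunov matrix equation. No result from the QSA literature is used.

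\pt{(ii)} The proof gives more than \eqref{e:goal}: the fast variable also approaches its steady state at rate $O(a_t)$ (Thm.~\ref{t:steady}). The Lyapunov functions assumed in \cite{LM24} are not required. The $O(\beta^2)$ bounds for the filtered algorithm are a corollary (Thm.~\ref{t:filter}).

\pt{(iii)} Two points left implicit in \cite[Thm.~2.2]{LM24} are made explicit, and Section~\ref{s:ex} shows that the statement is false without them.

First, \cite{LM24} treats Poisson's equation as solvable throughout. We need two of the solutions used there, and record this as condition (P). Thm.~\ref{t:fish} shows that (P) is automatic for smooth vector fields, and that it is \emph{implied} by \eqref{e:goal}. Hence \eqref{e:goal} is proved for every model of \cite{LM24} in which it is true.

Second, the constant in a bound $O(a_t)$ valid for \emph{all} $t\ge0$ must be allowed to depend on $\beta$ and on the initial condition. For smooth vector fields, we show that it depends on neither once $t$ is large.

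\head{Literature Survey}
The closest work is \cite{LM24}, which contains the only earlier proof of \eqref{e:goal} that we know. It builds on the single timescale theory of \cite{CSRL,LM22a,LM22b}. Two ideas are taken from \cite{LM22a,LM22b}: Baker's theorem yields solutions to Poisson's equation, and rationally independent frequencies remove the first order bias. The description of a steady state as a function of the clock appears in \cite{LM22b,LM24}.

The other ingredients are classical. Prop.~\ref{p:steady} is modeled on Bogoliubov's construction of an almost periodic solution near a hyperbolic equilibrium of an averaged system, including its use of approximate primitives; see \cite{BM61} and \cite[Ch.~V]{Hale}. Prop.~\ref{p:local} is the ODE method \cite{KY97,Bor97}. In Prop.~\ref{p:compare}, subtracting the gain times the integrated noise goes back at least to \cite{MP84}, the triangular coordinates are standard in singular perturbation theory \cite{KKO99,KT04}, and the maximum of two Lyapunov functions is a device from small gain theory \cite{JMW96}. What is added here is the reduction of the theorem to the single equation \eqref{e:steady}, solved jointly for both variables, and the identification of (P) as the exact condition.

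Recent work on two timescale SA includes convergence theory \cite{MCLZ26} and bias bounds for constant gains \cite{LBG26,MS26}. These papers concern random noise.

\head{Organization}
Section~\ref{s:main} contains the assumptions and results. Section~\ref{s:ex} gives examples that delimit them, and Section~\ref{s:conc} concludes. The three propositions and the proofs of Thms.~\ref{t:steady}--\ref{t:filter} are given in full in the Appendix.

\section{Two Timescale Quasi-Stochastic Approximation}
\label{s:main}

\subsection{Assumptions}

With $X=(\Theta;\Lambda)$ and $f=(g;h)$, the ODE \eqref{e:QSA} becomes
\[
\ddt X_t=D_t f(X_t,\xi_t),\qquad D_t=\operatorname{diag}(a_tI,\beta I).
\]
We also write $D_\infty=\operatorname{diag}(0,\beta I)$. Superscripts $\s$ and $\f$ indicate slow and fast blocks, which may have different dimensions. The time average of $f(x,\xi_t)$ is denoted $\bar f(x)=(\bar g(x);\bar h(x))$. The following assumptions are those of \cite{LM24}.

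\head{(A0)} $\xi_t=G_0(\cos 2\pi[\omega_1t+\phi_1],\dots,\cos2\pi[\omega_Kt+\phi_K])$, where $G_0$ is analytic and the $\omega_i$ are logarithms of distinct rational numbers greater than one.

\head{(A1)} $a_t=(1+t)^{-\rho}$ with $\frac12<\rho<1$.

\head{(A2)} $f$ is Lipschitz continuous, with constant $L_f$.

\head{(A3)} For each $\theta$, the ODE $\ddt\lambda=\bar h(\theta,\lambda)$ has a globally asymptotically stable equilibrium $\lambda^*(\theta)$, and $\lambda^*$ is Lipschitz. The ODE $\ddt\vartheta=\bar g(\vartheta,\lambda^*(\vartheta))$ has a globally asymptotically stable equilibrium $\theta^*$. We set $x^*=(\theta^*;\lambda^*(\theta^*))$.

\head{(A4)} $\limsup_{t\to\infty}\|X_t\|\le b^\bullet$, for a constant $b^\bullet$ independent of $\beta$.

\head{(A5)} $f$ is $C^2$, and the following two matrices are Hurwitz:
\[
A^\f=\partial_\lambda\bar h(x^*),\qquad A^\s=\tfrac{d}{d\theta}\,\bar g(\theta,\lambda^*(\theta))\big|_{\theta=\theta^*}.
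\]

The derivative defining $A^\s$ is the total derivative, in agreement with \cite[\S3.1]{LM24}. In terms of the blocks of $\bar A=\partial_x\bar f(x^*)$,
\[
A^\f=\bar A^{\f\f},\qquad A^\s=\bar A^{\s\s}-\bar A^{\s\f}(A^\f)^{-1}\bar A^{\f\s},
\]
so that $\bar A$ is invertible. It is further assumed in \cite{LM24} that the fast Jacobian is Hurwitz at every $\theta$, and that both ODEs in (A3) have Lyapunov functions with quadratic decrease, which is (A6) there. Neither condition is used here.\footnote{As printed, (A6) asks for bounded gradients, which is incompatible with quadratic decrease along a Lipschitz vector field. We read it as asking for Lipschitz gradients. All examples in Section~\ref{s:ex} satisfy it in this form.}

\head{The clock}
Let $\nu=(\nu_1,\dots,\nu_n)$ be a basis of the additive group generated by the $\omega_i$. Its entries are rationally independent logarithms of positive rationals, and for a smooth function $G$,
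\[
\xi_t=G(z_t),\qquad z_t=z_0+t\nu\in\T:=\R^n/\mathbb{Z}^n .
\]
If the $\omega_i$ are rationally independent we take $\nu=\omega$ and $z_0=\phi$, so that $G$ is even. From now on $f(x,z)$ stands for $f(x,G(z))$.

For a function $u$ on $\T$, let $\|u\|_r$ denote its $C^r$ norm, and define
\[
\mean{u}=\int_\T u(z)\,dz,\qquad
\dn u(z)=\ddt u(z+t\nu)\big|_{t=0},\qquad
M(u)=\sup_{z\in\T,\;T\ge0}\Big\|\int_0^T u(z+t\nu)\,dt\Big\| .
\]
By the Kronecker--Weyl theorem, every forward orbit of the clock is dense and equidistributed. In particular $\bar f(x)=\mean{f(x,\cdot)}$. Poisson's equation for a zero mean function $u$ is $\dn\hat u=-u$. If it has a bounded solution, then $M(u)\le2\sup\|\hat u\|<\infty$.

\subsection{Main Results}

A \emph{steady state} is a continuous function $x=(\theta;\lambda)$ on $\T$ satisfying
\begin{equation}
\dn x=D_\infty f(x(\cdot),\cdot),\qquad \mean{f(x(\cdot),\cdot)}=0 .
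\label{e:steady}
\end{equation}
That is, $\theta$ is constant, $\lambda(z_t)$ solves the fast ODE with $\theta$ frozen, and $g$ averages to zero along this solution.

\begin{theorem}[Steady State]
\label{t:steady}
Under (A0)--(A5) there are $\beta^0>0$ and $C<\infty$ such that, for each $0<\beta\le\beta^0$, there is a steady state $x^\beta=(\theta^\beta;\lambda^\beta)$ with the following properties:
\pt{(i)} $\|X_t-x^\beta(z_t)\|\to0$ as $t\to\infty$.
\pt{(ii)} $\|x^\beta-x^*\|_0\le CM_h\,\beta$, where $M_h=M(h(x^*,\cdot))$.
\pt{(iii)} $\displaystyle\limsup_{t\to\infty}a_t^{-1}\|X_t-x^\beta(z_t)\|\le CM_g^\beta$, where $M_g^\beta=M(g(x^\beta(\cdot),\cdot))$.
\end{theorem}

The last two bounds are informative under the following condition.

\head{(P)} $M_h<\infty$, and $M_g^\beta<\infty$ for all sufficiently small $\beta$.

\smallbreak
Both parts follow from solutions to Poisson's equation on which \cite{LM24} relies. These are $\hat h(x^*,\cdot)$ in its Section~2.1, and $\hat u_2(\theta^\beta,\cdot)$, with $u=g$, in the proof of its Thm.~2.4.

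\begin{theorem}[Convergence; {\cite[Thm.~2.2]{LM24}}]
\label{t:conv}
Under (A0)--(A5) and (P) there are $\beta^0>0$ and $b<\infty$ such that, for each $0<\beta\le\beta^0$, there is a vector $\theta^\beta$ with $\|\theta^\beta-\theta^*\|\le b\beta$ and
\pt{(i)} $\|\Theta_t-\theta^\beta\|\le b'a_t$ for all $t\ge0$, where $b'=b'(\beta,X_0)<\infty$;
\pt{(ii)} $\displaystyle\limsup_{t\to\infty}\|\Lambda_t-\lambda^*(\theta^*)\|\le b\beta$.
\end{theorem}

The filtered algorithm of \cite{LM24} keeps the fast ODE in \eqref{e:QSA}, and replaces the slow ODE by
\begin{equation}
\ddt\Theta_t=a_t\,g(\Theta_t,\Lambda^{\sf F}_t,\xi_t),\qquad
\tfrac{d^2}{dt^2}\Lambda^{\sf F}_t+2\gamma\zeta\,\ddt\Lambda^{\sf F}_t+\gamma^2\Lambda^{\sf F}_t=\gamma^2\Lambda_t ,
\label{e:filter}
\end{equation}
where $\gamma=\eta\beta$, and $\eta,\zeta>0$ are fixed.

\begin{theorem}[Error Attenuation; cf.\ {\cite[Thm.~2.3]{LM24}}]
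\label{t:filter}
Consider the filtered algorithm under (A0)--(A5), with $f\in C^\infty$ and the $\omega_i$ rationally independent. There are $\beta^0>0$ and $b<\infty$ such that, for each $0<\beta\le\beta^0$, there is a vector $\theta^\beta$ with $\|\theta^\beta-\theta^*\|\le b\beta^2$ and
\pt{(i)} $\|\Theta_t-\theta^\beta\|\le b\,a_t$ for all sufficiently large $t$;
\pt{(ii)} $\displaystyle\limsup_{t\to\infty}\|\Lambda^{\sf F}_t-\lambda^*(\theta^*)\|\le b\beta^2$.
\end{theorem}

Rational independence is assumed in \cite{LM22b} but is not listed in \cite{LM24}. Section~\ref{s:scalar} shows that Thm.~\ref{t:filter} requires it.

\subsection{Poisson's equation}

\begin{theorem}
\label{t:fish}
Suppose that (A0)--(A5) hold.
\pt{(i)} There is an integer $r_0$, depending only on the frequencies, such that (P) holds whenever $f\in C^{r_0+2}$. In this case $M_g^\beta$ is bounded as $\beta\downarrow0$, so the constant in Thm.~\ref{t:conv}~(i) is independent of $\beta$ and $X_0$ for large $t$. If the frequencies are commensurate, then $r_0=0$.
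\pt{(ii)} If the conclusions of Thm.~\ref{t:conv} hold, then (P) holds.
\end{theorem}

\begin{proof}
(i) We use this special case of Baker's theorem \cite[Thm.~3.1]{Baker}: if $\nu_1,\dots,\nu_n$ are logarithms of positive rationals, there are $c,\tau>0$ such that $|k\cdot\nu|\ge c\|k\|^{-\tau}$ for every $k\in\mathbb Z^n$ with $k\cdot\nu\ne0$.

Take $r_0>\tau+n$. A zero mean function $u\in C^{r_0}$ has Fourier coefficients $u_k=O(\|u\|_{r_0}\|k\|^{-r_0})$. Its Fourier series and the series below therefore converge absolutely, and termwise integration gives
\begin{equation}
\hat u(z)=-\sum_{k\ne0}\frac{u_k\,e^{2\pi i k\cdot z}}{2\pi i\,k\cdot\nu},\qquad
\dn\hat u=-u,\qquad M(u)\le C\|u\|_{r_0}.
\label{e:fish}
\end{equation}
If $n=1$ the clock is periodic, and the last bound holds with $r_0=0$. Both $h(x^*,\cdot)$ and $g(x^\beta(\cdot),\cdot)$ have zero mean. They are bounded in $C^{r_0}$ as $\beta\downarrow0$, by Prop.~\ref{p:steady} with $r=r_0$. This proves (i).

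(ii) Fix $z$ and $T$, and let $s\to\infty$ along times for which $z_s\to z$. From \eqref{e:QSA},
\[
\int_s^{s+T}h(X_t,z_t)\,dt=\frac{\Lambda_{s+T}-\Lambda_s}{\beta},\qquad
\int_s^{s+T}\frac{a_t}{a_s}\,g(X_t,z_t)\,dt=\frac{\Theta_{s+T}-\Theta_s}{a_s}.
\]
Since $\limsup_t\|X_t-x^*\|\le2b\beta$, the first identity gives $\|\int_0^Th(x^*,z+t\nu)\,dt\|\le2b+2b\beta L_fT$. Letting $\beta\downarrow0$ shows that $M_h\le2b$. In the second identity the right side has norm at most $2b'$. By Thm.~\ref{t:steady}~(i), the left side tends to $\int_0^Tg(x^\beta(z+t\nu),z+t\nu)\,dt$. Hence $M^\beta_g\le2b'$.
\end{proof}

\section{Examples}
\label{s:ex}

These examples explain the form of the statements above. They play no part in the proofs.

\subsection{Scalar models}
\label{s:scalar}

\head{Transients} Take $g=\lambda-\theta$, $h=-\lambda$, and $\Theta_0=\Lambda_0=c>0$. Then $\theta^\beta=0$ and $\Theta_t\ge\Lambda_t=ce^{-\beta t}$. Setting $t=1/\beta$ in Thm.~\ref{t:conv}~(i) gives $b'\ge ce^{-1}\beta^{-\rho}$. So $b'$ must depend on both $\beta$ and $X_0$.

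\head{Resonance} With $\omega=(\log2,\log4)$ and a quadratic $G_0$, (A0) allows $\xi_t=(\cos\sigma t,\sin\sigma t)$, where $\sigma=2\pi\log4$. Take $g=\lambda-\theta$ and $h=-\lambda+\chi(\lambda)\chi(\xi^1)+\xi^2$, where $\chi$ is smooth, compactly supported, and equal to the identity on $[-1,1]$. The steady state $\lambda_t=\lambda^\beta(z_t)$ is periodic and $O(\beta)$. Averaging over a period and integrating by parts,
\[
\mean{\lambda_t}=\mean{\lambda_t\cos\sigma t}=-\sigma^{-1}\mean{\beta h\sin\sigma t}=-\beta/(2\sigma)+O(\beta^2).
\]
The filter preserves means, so $\theta^\beta=\mean{\lambda_t}$ is of order $\beta$ with or without filtering.

\subsection{Two derivatives are not enough}

Let $\omega=(\log2,\log3,\log5,\log7)$, and let $G_0$ be the identity. For $u$ in the Banach space $C^2_b(\R^4)$, write $\tilde u=u\circ G-\mean{u\circ G}$. We claim that $M(\tilde u)=\infty$ for some $u$.

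If not, the uniform boundedness principle gives $M(\tilde u)\le C\|u\|_{C^2_b}$ for all $u$. Fix $k\ne0$. The $k$th Fourier coefficient of $\int_0^T\tilde u(\cdot+t\omega)\,dt$, with $T=1/(2|k\cdot\omega|)$, shows that
\[
|\tilde u_k|\le\pi|k\cdot\omega|\,M(\tilde u).
\]
Apply this to $u(\xi)=\prod_i\chi(\xi^i)\cos(k_i\arccos\xi^i)$, where now $\chi\ge0$ is a nonzero smooth function with compact support in $(-1,1)$. Then $\|u\|_{C_b^2}=O(\|k\|^2)$, and
\[
\tilde u_k=\prod_i\int_0^1\chi(\cos2\pi s)\cos^2(2\pi k_is)\,ds .
\]
Each factor is positive and has a positive limit as $|k_i|\to\infty$. Hence $|k\cdot\omega|\ge c\|k\|^{-2}$ for all $k\neq0$, with $c>0$. But for every $Q$, the pigeonhole principle gives $k\ne0$ with $\|k\|_\infty\le Q$ and $|k\cdot\omega|=O(Q^{-3})$. This contradiction proves the claim.

For such a $u$, the model $(g;h)=(-\theta;\,-\lambda+\tilde u)$ has $M_h=\infty$, and the model $(g;h)=(-\theta+\tilde u;\,-\lambda)$ has $M^\beta_g=\infty$. Both satisfy (A0)--(A5). By Thm.~\ref{t:fish}~(ii), both violate \eqref{e:goal}.

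\section{Conclusions}
\label{s:conc}

The long run behavior of mixed gain QSA is determined by one solution of \eqref{e:steady}. Its distance from $x^*$ gives the bias, and linearization gives the rate. Two questions remain.

\head{$\triangle$} Prop.~\ref{p:local} rests on compactness, and so gives no estimate of the transient. How does the best constant $b'$ grow as $\beta\downarrow0$?

\head{$\triangle$} If the fast gain $b_t$ also vanishes, can the same comparison be made with the moving target $x^{b_t}(z_t)$?

\appendix
\bigskip
\centerline{\Large\bf Appendix}
\bigskip

Assumptions (A0)--(A5) are in force, and coordinates are shifted so that $x^*=0$. Constants denoted $C$, or implied by $O(\cdot)$, never depend on $\beta$, $t$, the solution, or the parameter $\varepsilon$ used below. Write
\[
f(x,z)=f_0(z)+A(z)x+N(x,z),\qquad f_0=f(0,\cdot),\quad A=\partial_xf(0,\cdot),\quad \tilde A=A-\bar A .
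\]
Both $f_0$ and $\tilde A$ have zero mean.

\section{Steady State}

Poisson's equation can always be solved approximately.

\begin{lemma}
\label{l:approx}
For $u\in C^r(\T)$ and $\varepsilon>0$, there is a trigonometric polynomial $P$ with $\|u-\mean u-\dn P\|_r\le\varepsilon$.
\end{lemma}

\begin{proof}
The Fej\'er means of $u-\mean u$ converge in $C^r$ and have no constant term. Take one within distance $\varepsilon$, and divide its $k$th coefficient by $2\pi i\,k\cdot\nu\ne0$.
\end{proof}

Only the case $r=0$ of the next result is needed for Thms.~\ref{t:steady} and~\ref{t:conv}.

\begin{proposition}
\label{p:steady}
For all small $\beta$ there is a steady state $x^\beta$ with $\|x^\beta\|_0\le CM_h\beta$. If $f\in C^{r+2}$ with $r\ge0$, then $\|x^\beta\|_r\to0$ as $\beta\downarrow0$.
\end{proposition}

\begin{proof}
\emph{Constant coefficients.} For $w\in C^r$, consider
\begin{equation}
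\dn y=D_\infty(\bar Ay+w),\qquad \mean{\bar Ay+w}=0 .
\label{e:lin}
\end{equation}
Variation of constants gives the solution
\[
y=Rw:=-\bar A^{-1}\mean w+\Big(0\,;\ \beta\int_0^\infty e^{\beta sA^\f}\big[w^\f(\cdot-s\nu)-\mean{w^\f}\big]\,ds\Big).
\]
It is the only continuous solution. Indeed, the difference of two solutions has zero mean, so its constant slow block vanishes. Its fast block then solves $\ddt v=\beta A^\f v$ along each orbit and is bounded on $\R$, so it vanishes too.

Translations preserve $\|\cdot\|_r$ and $A^\f$ is Hurwitz. The formula for $R$ and the equation \eqref{e:lin} therefore give
\begin{equation}
\|Rw\|_r\le C\|w\|_r,\qquad \|\dn Rw\|_r\le C\beta\|w\|_r .
\label{e:R}
\end{equation}
An integration by parts in $s$ gives
\begin{equation}
\|Rw\|_0\le C\beta M(w^\f)\qquad\text{if }\mean w=0 .
\label{e:RM}
\end{equation}

\emph{Oscillating coefficients.} Let $\mean u=0$, take $P$ from Lemma~\ref{l:approx}, and suppose $y,\dn y\in C^r$. The operator $R$ commutes with translations, and hence with $\dn$. By the product rule,
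\[
R(uy)=R[(u-\dn P)y]+\dn R(Py)-R(P\,\dn y).
\]
So \eqref{e:R} implies $\|R(uy)\|_r\le C\varepsilon\|y\|_r+C\|P\|_r(\beta\|y\|_r+\|\dn y\|_r)$. Apply this with $(u,y)=(f_0,1)$, and with $(u,y)=(\tilde A,Rw)$ using \eqref{e:R} again. Letting $\beta\downarrow0$ and then $\varepsilon\downarrow0$ shows that
\[
\|Rf_0\|_r\to0\qquad\text{and}\qquad R\tilde AR\to0\ \text{ in operator norm on }C^r .
\]
In particular $(R\tilde A)^2\to0$, so that
\[
S:=(I-R\tilde A)^{-1}=(I+R\tilde A)\big(I-(R\tilde A)^2\big)^{-1}
\]
exists and is bounded uniformly for small $\beta$.

\emph{The nonlinear equation.} Equation \eqref{e:steady} is \eqref{e:lin} with $w=f_0+\tilde Ax+N(x)$, where $N(x)$ denotes the function $N(x(\cdot),\cdot)$. It is thus equivalent to
\begin{equation}
x=R\big(f_0+\tilde Ax+N(x)\big),\qquad\text{that is,}\qquad x=SR\big(f_0+N(x)\big).
\label{e:fixed}
\end{equation}
We have $N(0)=0$ and, with $x_s=y+s(x-y)$,
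\[
N(x)-N(y)=\int_0^1\!\!\int_0^1\partial_x^2f(s'x_s,\cdot)[x_s,x-y]\,ds'\,ds .
\]
Since $\partial^2_xf\in C^r$, it follows that on the unit ball of $C^r$,
\begin{equation}
\|N(x)-N(y)\|_r\le C(\|x\|_r+\|y\|_r)\,\|x-y\|_r .
\label{e:N}
\end{equation}
Hence $x\mapsto SR(f_0+N(x))$ has Lipschitz constant at most $\frac12$ on a closed ball about $0$ whose radius is independent of $\beta$. It maps this ball into itself for small $\beta$, because $\|Rf_0\|_r\to0$. The fixed point satisfies
\[
\|x^\beta\|_r\le2\|SRf_0\|_r\le C\|Rf_0\|_r\to0 .
\]
By uniqueness in the $C^0$ ball, it agrees for small $\beta$ with the fixed point obtained for $r=0$. Taking $r=0$ and using \eqref{e:RM} gives $\|x^\beta\|_0\le CM_h\beta$.
\end{proof}

\section{Estimation Error Bounds}

The global assumptions (A3) and (A4) are needed only to bring the trajectory near $x^*$.

\begin{proposition}
\label{p:local}
For each $\varepsilon>0$ and all sufficiently small $\beta$, every solution satisfies $\limsup_{t\to\infty}\|X_t\|\le\varepsilon$.
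\end{proposition}

\begin{proof}
We use two standard facts.

(a) A solution of a globally asymptotically stable ODE that is bounded on $(-\infty,0]$ is the equilibrium. This holds because the equilibrium attracts bounded sets uniformly.

(b) Let $F(y,z)$ be continuous, and Lipschitz in $y$. Consider a sequence of paths solving $\frac{d}{ds}y=F(y,z_t)+o(1)$, where $ds=c_t\,dt$ and the gains $c_t>0$ are nonincreasing in $t$ and tend uniformly to zero along the sequence. Then any locally uniform limit solves $\frac d{ds}y=\mean{F(y,\cdot)}$. To see this, approximate the limit by a step function. On each step apply, with $u=F(y,\cdot)$, the bound
\[
\Big\|\int_{t_1}^{t_2}c_t\,[u(z_t)-\mean u]\,dt\Big\|\le\varepsilon'\int_{t_1}^{t_2}c_t\,dt+2c_{t_1}\|P\|_0 .
\]
This follows for any $\varepsilon'>0$ from Lemma~\ref{l:approx} and integration by parts.

Now take any $\beta_j\to0$, with corresponding solutions $X^j$. It suffices to show that
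\[
\ell_j=\limsup_{t\to\infty}\|\Lambda^j_t-\lambda^*(\Theta^j_t)\|\qquad\text{and}\qquad \ell'_j=\limsup_{t\to\infty}\|\Theta^j_t\|
\]
tend to zero. Choose $T_j$ so that for $t\ge T_j$,
\[
\|X^j_t\|\le b^\bullet+1,\qquad a_t\le\beta_j^2,\qquad \|\Lambda^j_t-\lambda^*(\Theta^j_t)\|\le\ell_j+1/j .
\]

Pick $t_j\ge T_j+j/\beta_j$ at which $\ell_j$ is attained to within $1/j$. In the time $s=\beta_j(t-t_j)\in[-j,0]$, the paths $X^j$ are uniformly bounded and uniformly Lipschitz. By the Arzel\`a--Ascoli theorem, every subsequence has a further subsequence converging locally uniformly on $(-\infty,0]$. By (b) with $F=(0;h)$, the limit has $\theta$ constant and $\frac d{ds}\lambda=\bar h(\theta,\lambda)$. By (a), $\lambda\equiv\lambda^*(\theta)$. Evaluating at $s=0$ gives $\ell_j\to0$.

Next pick $t_j$ with $\int_{T_j}^{t_j}a_t\,dt\ge j$, at which $\ell_j'$ is attained to within $1/j$. In the time $s=\int_{t_j}^ta_\tau\,d\tau\in[-j,0]$,
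\[
\tfrac d{ds}\Theta^j=g(\Theta^j,\lambda^*(\Theta^j),z_t)+O(\ell_j+1/j).
\]
The same argument shows that every limit solves $\frac d{ds}\vartheta=\bar g(\vartheta,\lambda^*(\vartheta))$, and so equals $\theta^*=0$. Hence $\ell'_j\to0$.
\end{proof}

Convergence and its rate both follow from the next estimate. Write $x_t=x^\beta(z_t)$, so that $\ddt x_t=D_\infty f(x_t,z_t)$.

\begin{proposition}
\label{p:compare}
There are $\beta^0>0$ and $C<\infty$ such that the following holds for $0<\beta\le\beta^0$. Let $\psi$ be a $C^1$ function of time satisfying, for some $B>0$ and $\delta\ge0$,
\[
\|\psi_t\|\le B,\qquad \|\ddt\psi_t-g(x_t,z_t)\|\le\delta,\qquad t\ge0 .
\]
Then $\|X_t-x_t\|\le C(Ba_t+\delta)$ for all sufficiently large $t$.
\end{proposition}

\begin{proof}
Let $\varepsilon\in(0,\frac12]$ be a constant, to be fixed below. By Lemma~\ref{l:approx}, choose $P$ with $\|\tilde A-\dn P\|_0\le\varepsilon$. By \eqref{e:N} and Props.~\ref{p:steady} and~\ref{p:local}, we can choose $\beta^0$ so that for $\beta\le\beta^0$ and all large $t$,
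\begin{equation}
\|N(X_t,z_t)-N(x_t,z_t)\|\le\varepsilon\|X_t-x_t\|,\qquad
\beta\|P\|_0\le\varepsilon,\qquad a_t\le\varepsilon\beta,\qquad \frac{\rho}{1+t}\le\varepsilon a_t .
\label{e:small}
\end{equation}
The last inequality uses $\rho<1$. Note that $\rho/(1+t)=-\ddt\log a_t$.

\emph{Removing the oscillations.} Define
\[
m_t=Ba_t+\delta,\qquad E_t=X_t-x_t-(a_t\psi_t;0),\qquad Z_t=E_t-D_tP(z_t)E_t .
\]
Then $\|X_t-x_t-E_t\|\le m_t$ and $\|Z_t-E_t\|\le\varepsilon\|E_t\|$. Using dots for time derivatives,
\begin{align*}
\dot E&=D_t\Big[f(X_t,z_t)-f(x_t,z_t)+\Big(g(x_t,z_t)-\dot\psi+\frac{\rho}{1+t}\psi\,;\,0\Big)\Big]\\
&=D_t\big[A(z_t)E+O(\varepsilon\|E\|+m)\big].
\end{align*}
In particular $\dot E=O(\beta\|E\|+\beta m)$. By \eqref{e:small}, it follows that
\begin{align*}
\dot Z&=D_t\big[\bar AE+(\tilde A-\dn P)E-P\dot E-D_t^{-1}\dot D_tPE+O(\varepsilon\|E\|+m)\big]\\
&=D_t\big[\bar AZ+O(\varepsilon\|Z\|+m)\big].
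\end{align*}

\emph{Separating the timescales.} Put $p=Z^\s$ and $q=Z^\f+(A^\f)^{-1}\bar A^{\f\s}Z^\s$. Then $\bar AZ=(A^\s p+\bar A^{\s\f}q\,;\,A^\f q)$, and so
\begin{equation}
\dot p=a_t\big[A^\s p+\bar A^{\s\f}q+O(\varepsilon\|Z\|+m)\big],\qquad
\dot q=\beta\big[A^\f q+O(\varepsilon\|Z\|+m)\big].
\label{e:pq}
\end{equation}
The contribution of $\dot p$ to $\dot q$ has been absorbed in the error term, using $a_t\le\varepsilon\beta$.

\emph{The differential inequality.} Since $A^\s$ and $A^\f$ are Hurwitz, the Lyapunov matrix equation provides two inner products and $\kappa>0$ such that
\[
(p,A^\s p)_\s\le-3\kappa|p|_\s^2,\qquad (q,A^\f q)_\f\le-3\kappa|q|_\f^2,\qquad |\bar A^{\s\f}q|_\s\le\kappa|q|_\f .
\]
The third inequality is obtained by scaling up the second inner product. Let $V=\max(|p|_\s,|q|_\f)$, which is a norm of $Z$ depending only on $\bar A$. In their respective norms, the two error terms in \eqref{e:pq} are at most $C_1(\varepsilon V+m)$, with $C_1\ge1$ independent of $\varepsilon$. Now fix $\varepsilon\le\kappa/(2C_1)$, and set $C_2=2C_1/\kappa$.

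Suppose that $V_t\ge C_2m_t$. Both error terms are then at most $\kappa V_t$. By \eqref{e:pq} and $\beta\ge a_t$, whichever of $|p|_\s$ and $|q|_\f$ equals $V_t$ has derivative at most $-\kappa a_tV_t$. Also $-\dot m_t/m_t\le\rho/(1+t)\le\kappa a_t/2$. In terms of the right derivative, we have shown that
\[
\tfrac{d^+}{dt}\log(V_t/m_t)\le-\tfrac12\kappa a_t\qquad\text{whenever }V_t/m_t\ge C_2 .
\]
Since $\int_0^\infty a_t\,dt=\infty$, the ratio $V_t/m_t$ enters $[0,C_2]$ in finite time and never leaves. Finally, $\|X_t-x_t\|\le2\|Z_t\|+m_t\le C(V_t+m_t)$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{t:steady}]
Part (ii) is in Prop.~\ref{p:steady}. For (i), the function $g(x^\beta(\cdot),\cdot)$ has zero mean. For any $\delta>0$, Lemma~\ref{l:approx} therefore provides $\psi_t=P(z_t)$ as required in Prop.~\ref{p:compare}, and so $\limsup_t\|X_t-x_t\|\le C\delta$. For (iii) we may assume $M_g^\beta<\infty$. Apply Prop.~\ref{p:compare} with $\psi_t=\int_0^tg(x_s,z_s)\,ds$, $\delta=0$, and any $B>M_g^\beta$.
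\end{proof}

\begin{proof}[Proof of Thm.~\ref{t:conv}]
Take $b=CM_h$. Thm.~\ref{t:steady}~(ii) gives the bound on $\theta^\beta$, and together with Thm.~\ref{t:steady}~(i) it gives the bound on $\Lambda$. The continuous function $\|\Theta_t-\theta^\beta\|/a_t$ has a finite upper limit by Thm.~\ref{t:steady}~(iii), and so is bounded on $[0,\infty)$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{t:filter}]
With $U=\gamma^{-1}\ddt\Lambda^{\sf F}$, the filtered algorithm is an instance of \eqref{e:QSA}. Its fast variable is $(\Lambda;\Lambda^{\sf F};U)$, and its fast vector field is
\[
\big(h(\theta,\lambda,\xi)\,;\ \eta u\,;\ \eta(\lambda-\lambda^{\sf F}-2\zeta u)\big).
\]
This is the original fast system followed by a stable linear filter. The fast equilibrium is $(\lambda^*(\theta);\lambda^*(\theta);0)$, the slow ODE in (A3) is unchanged, and the fast Jacobian is block triangular with Hurwitz diagonal blocks. The filter does not depend on $\beta$ in the time $\beta t$, so (A4) is also inherited. Thus (A0)--(A5) hold for the enlarged system, to which all notation now refers.

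By Thm.~\ref{t:steady} and Thm.~\ref{t:fish}~(i), it remains to show that the $\theta$ and $\lambda^{\sf F}$ components of $x^\beta$ are $O(\beta^2)$.

Let $\hat h$ be the solution \eqref{e:fish} for the forcing function $f_0^\f$, and put $y=-\beta(0;\hat h)$. The $\theta$ and $\lambda^{\sf F}$ components of $y$ vanish, because the filter components of $f_0^\f$ are zero. Since $\dn y=D_\infty f_0$ and $\mean{f_0}=0$, uniqueness in \eqref{e:lin} gives $y=R(f_0-\bar Ay)$. Subtracting this from \eqref{e:fixed},
\[
x^\beta-y=SR\big(Ay+N(x^\beta)\big).
\]
We have $\|N(x^\beta)\|_0=O(\beta^2)$ by \eqref{e:N} and Thm.~\ref{t:steady}~(ii). The functions $f_0$ and $A$ are smooth and even, since $G$ is even. So $\hat h$ is smooth and odd by \eqref{e:fish}. Hence $Ay$ is $\beta$ times a fixed smooth odd function, which gives $\mean{Ay}=0$ and $M(Ay)=O(\beta)$. By \eqref{e:RM}, $\|R(Ay)\|_0=O(\beta^2)$. Therefore $\|x^\beta-y\|_0=O(\beta^2)$, as required.
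\end{proof}

\end{document}
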